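# The Number of Cycles in Deterministic Two-Block Decomposition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines how many cycles are needed to coordinate two convex $L$-Lipschitz submodels that share $n$ linking variables and have a joint optimum of norm at most $R$. In one cycle each submodel may be solved up to $P$ times, adaptively, with any convex function of superlinear growth added to its objective. Nothing else is known about the submodels, and other computation is free.

Put $M=n/\ln(2P)$. If $M$ exceeds an absolute constant and $\varepsilon\le LR$, the best deterministic algorithm needs, up to an additive constant,
$$\Theta\Big(M\ln\Big(1+\frac{LR}{M\varepsilon}\Big)\Big)$$
cycles to guarantee accuracy $\varepsilon$. The lower bound holds for piece-wise linear problems with a unique solution. The upper bound is attained by an exchange in which one of the submodels is solved only once per cycle.

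## 1. Introduction

A recurring objection to Dantzig–Wolfe decomposition (Dantzig61a) is its large number of cycles. Nurminski (Nurminski82a) remarked that even a number comparable with the number of linking variables is often unaffordable. He proposed keeping one submodel exact and adding to it a piece-wise linear approximation of the other. He proved convergence, and finite termination for piece-wise linear problems with a unique solution. One of his runs solved a model with 42 links in 9 cycles. He also observed that his convergence proof admits other approximations.

We ask how far this idea can be taken. We allow general convex approximations, changes in the roles of the submodels, and up to $P$ local solves before each exchange. For deterministic algorithms, Lipschitz submodels and $n\ge C_0\ln(2P)$, we find the worst-case number of cycles up to constants, jointly in $n$, $P$ and the accuracy. With one solve per submodel in each cycle, relative accuracy $1/n$ takes order $n$ cycles, whatever approximations are used. At high accuracy, $P$ local solves save a factor of order exactly $\ln(2P)$.

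The classical lower bound of order $n\ln(1/\varepsilon)$ (Nemirovski83a) concerns local information, such as values and subgradients. In that setting the full dependence on $n$ and $\varepsilon$ is $n\ln(1+L^2R^2/(n\varepsilon^2))$; see (Obozov26a). These bounds do not cover the exact solution of a submodel, which gives global information. Indeed, if one submodel were known, a single solve of the other would finish the problem.

The closest earlier result is that of Woodworth and Srebro (Woodworth16a). For two functions with proximal oracles they obtain complexity $\Theta(LR/\varepsilon)$, in dimension at least of order $LR/\varepsilon$. Their construction builds on a bound for communication rounds under a span restriction (Arjevani15a). For $P$ parallel local queries, Nemirovski proved a lower bound of order $(n/\ln(2Pn))^{1/3}\ln(1/\varepsilon)$ rounds on the cube (Nemirovski94a), and Bubeck et al. reached about $\sqrt n$ rounds on the ball for polynomial $P$, even with randomization (Bubeck19a). Our lower bound is for deterministic algorithms only. It allows global and adaptive queries within a cycle, is nearly linear in $n$ for polynomial $P$, and is sharp at all accuracies. Techniques taken from other work are credited where they are used.

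The inner product is denoted by $x\cdot y$, the Euclidean norm by $|x|$, and the subgradient set by $\partial f(x)$.

## 2. Formulation of the problem

Let $f_A(x)$ and $f_B(x)$ be the optimal values of the submodels for given linking variables $x\in\mathbb R^n$. The problem is
$$\min_x f(x),\qquad f=f_A+f_B. \tag{1}$$
The class $\mathcal F(L,R)$ consists of the pairs of convex $L$-Lipschitz functions on $\mathbb R^n$ for which (1) has a solution of norm at most $R$. An *$\varepsilon$-solution* is a point $x$ with $f(x)\le\min f+\varepsilon$.

**Definition.** A *call* to $A$ specifies a closed proper convex function $h$ such that $h(x)/|x|\to\infty$ as $|x|\to\infty$. The *answer* is any triple $(y,\varphi,g)$ with
$$\varphi=f_A(y),\qquad g\in\partial f_A(y),\qquad -g\in\partial h(y). \tag{2}$$
Calls to $B$ are defined in the same way.

Thus $y$ minimizes $f_A+h$, and $g$ is the associated price vector. The growth condition guarantees that an answer exists. It holds whenever $h$ has a bounded domain, however large. The usual operations of decomposition are calls:

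- The indicator of a point gives a value and a subgradient.
- A linear function, with bounds on $x$, gives a Dantzig–Wolfe subproblem.
- A cutting-plane model of the other submodel, with bounds on $x$, gives the auxiliary problem (P) of (Nurminski82a).
- The convex hull of finitely many proposals and their costs gives the dual form of that problem.
- A positive definite quadratic gives a proximal step.

**Definition.** A *cycle* is a visit to $A$ followed by a visit to $B$. A visit consists of at most $P$ calls and may be empty. Each call may depend on all earlier answers of both submodels, including answers in the same visit. Let $T(\varepsilon)$ be the least number of cycles in which some deterministic algorithm finds an $\varepsilon$-solution for every pair in $\mathcal F(L,R)$ and all valid answers.

The algorithm knows $n,P,L,R,\varepsilon$. By scaling, $T(\varepsilon)$ depends on $L,R,\varepsilon$ only through $\varepsilon/(LR)$. Throughout,
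$$M=\frac{n}{\ln(2P)}.$$

## 3. Conceptual framework of the algorithm

In this section $L=R=1$ and $0<\varepsilon\le1$. A preliminary cycle evaluates both submodels at the origin. After subtracting a constant we have $f_A(0)=0$.

We search simultaneously for the optimal point on the graph of $f_A$ and for the optimal supporting plane there. A candidate is a vector $\omega=(x,p,t,\tau)\in\mathbb R^{2n+2}$. It represents the point $(x,t)$ and the affine function $\ell_\omega(y)=p\cdot y+\tau$. The components of any other vector $c$ in this space are written $c_x,c_p,c_t,c_\tau$.

**Definition.** An answer $(y,\varphi,g)$ of $A$ has two *residuals*,
$$\alpha(\omega)=\varphi+g\cdot(x-y)-t,\qquad \alpha'(\omega)=\ell_\omega(y)-\varphi .$$
An answer $(y,\varphi,g)$ of $B$ has one residual,
$$\beta(\omega)=g\cdot(x-y)+t-\ell_\omega(y).$$

Residuals are nonconstant affine functions of $\omega$. They give a stopping test in the manner of accuracy certificates (Nemirovski10a).

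**Lemma 1.** *At any time after the preliminary cycle, either an $\varepsilon$-solution can be computed from the answers received, or there is $\omega^*=(x^*,p^*,t^*,\tau^*)$ with $|x^*|,|p^*|\le1$ and $|\omega^*|^2\le10$ at which all residuals are at most $-\varepsilon/3$.*

*Proof.* Taking extrema over the answers of the indicated submodel, put
$$G(x)=\max_A\{\varphi+g\cdot(x-y)\},\qquad H(p)=\min_A\{\varphi-p\cdot y\},$$
$$W(x,p)=G(x)-H(p)+\max_B\{g\cdot(x-y)-p\cdot y\}.$$
Let $Z=\{(x,p):|x|\le1,\ |p|\le1\}$.

Suppose that $W\ge-\varepsilon$ on $Z$. By the minimax theorem, some convex combination of the affine pieces of $W$ is at least $-\varepsilon$ on $Z$. Let $y_A$ and $y_B$ be the corresponding averages of the points $y$ in the second and third terms of $W$. The subgradient inequality and Jensen's inequality give
$$-\varepsilon\le f(x)-f_A(y_A)-f_B(y_B)+p\cdot(y_A-y_B)\quad\text{on }Z.$$
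Take $x$ optimal, and take $p$ with $p\cdot(y_A-y_B)=-|y_A-y_B|$. Then
$$f(y_A)\le f_A(y_A)+f_B(y_B)+|y_A-y_B|\le\min f+\varepsilon .$$

Otherwise $W(x^*,p^*)<-\varepsilon$ at some point of $Z$. Put $t^*=G(x^*)+\varepsilon/3$ and $\tau^*=H(p^*)-\varepsilon/3$. All residuals are then at most $-\varepsilon/3$. The answer of $A$ at the origin and $G\le f_A$ give $|G(x^*)|\le1$ and $H(p^*)\le0$. The answer of $B$ at the origin and $W<0$ give $H(p^*)\ge-2$. Hence $|\omega^*|^2\le2+(4/3)^2+(7/3)^2<10$. ∎

The algorithm is a localization method related to the method of centers of gravity (Levin65a, Newman65a). Let $\gamma$ be the Gaussian measure $N(0,I/n)$ on $\mathbb R^{2n+2}$, and let $K$ be a convex set with $\gamma(K)>0$. Its *centroid* is the mean of $\gamma$ conditioned on $K$. The *depth* of $\omega$ in $K$ is the infimum of $\gamma(K\cap V)/\gamma(K)$ over closed half-spaces $V$ containing $\omega$. If $K'\subset K$, the depth in $K$ is at least $\gamma(K')/\gamma(K)$ times the depth in $K'$.

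We use three known facts.

**(F1)** Under a log-concave probability density, a closed half-space containing the mean has probability at least $1/e$ (Lovasz07a). Thus the centroid has depth at least $1/e$.

**(F2)** If a probability density is a log-concave multiple of the density of $\gamma$, every unit linear functional has variance at most $1/n$ (Brascamp76a). Applied to exponential tilts, this bounds the centered moment generating function by $\exp(\lambda^2/(2n))$. Thus a point at distance $\rho$ from the centroid has depth at most $\exp(-n\rho^2/2)$.

**(F3)** A centered Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures (Sidak67a).

Put $\delta=1/\lfloor\sqrt P\rfloor$ and $r^2=6\ln(1/\delta)/n$. Fix an absolute constant $P_0$ such that
$$3\cdot2^{14}\,\delta\le(2P)^{-1/3}\qquad\text{for all }P\ge P_0. \tag{3}$$
For now assume $P\ge P_0$. Then $2/M\le r^2\le3/M$. Let $D(K)$ be the set of points of depth at least $\delta$ in $K$.

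> **BEGIN** *EXCHANGE ALGORITHM*
>
> Set $K=\mathbb R^{2n+2}$.
>
> **While** Lemma 1 gives no $\varepsilon$-solution:
>
> **BEGIN** *CYCLE*
>
> 1. Set $K_0=K$, and let $c$ be its centroid.
>
> 2. *Proposals.* Repeat the following while $\gamma(K)>\delta\gamma(K_0)$ and there are $\omega=(x,p,t,\tau)$ and $\omega'=(x',p',t',\tau')$ in $D(K)$ with $t\le\ell_{\omega'}(x)$. Call $A$ with $h(y)=-p'\cdot y+\frac12|y-x|^2$. If the new residuals satisfy $\alpha(\omega)\ge\alpha'(\omega')$, intersect $K$ with $\{\alpha\le\alpha(\omega)\}$. Otherwise intersect it with $\{\alpha'\le\alpha'(\omega')\}$.
>
> 3. *Pricing.* If still $\gamma(K)>\delta\gamma(K_0)$, call $B$ with
> $$h(y)=\sup_{\omega\in D(K)}\ell_\omega(y)+\tfrac12\big(|y-c_x|-r\big)_+^2 .$$
> Intersect $K$ with $\{\beta\le b\}$, where $b$ is chosen to retain the fraction $3\delta$ of its measure.
>
> **END** *CYCLE*
>
> **END** *EXCHANGE ALGORITHM*

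Unless the measure has already fallen enough, submodel $A$ works until every deep point lies above every deep plane. A convex function then fits between them, and this function is the approximation sent to $B$.

**Lemma 2.** *Each cycle has the following properties.*

*(i) It makes at most $P$ calls to $A$ and one to $B$, and ends with $\delta^2\le\gamma(K)/\gamma(K_0)\le3\delta$.*

*(ii) The sets $D(K)$ used for its calls, and the centroid at its end, lie within distance $r$ of $c$.*

*(iii) Each of its cuts has the form $\{a\le b\}$, where $a$ is a residual. For some $\eta\ge0$ and some vector $z$ with $|z|\le2(r+\eta)$, we have $b\ge\eta^2/2$ and*
$$\nabla a\cdot\xi\le|c_p\cdot\xi_x|+|c_x\cdot\xi_p|+|\xi_t|+|\xi_\tau|+|z\cdot\xi|\quad\text{for all }\xi. \tag{4}$$

*Proof.* A cut in step 2 passes through a point of $D(K)$, so it retains a fraction between $\delta$ and $1-\delta$. Since $(1-\delta)^{1/\delta^2}\le\delta$, there are at most $\delta^{-2}\le P$ such cuts. The stopping conditions now give (i).

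All the points in (ii) have depth at least $\delta^2/e\ge\delta^3$ in $K_0$, using (F1) for the centroid. So (ii) follows from (F2). In particular, the function $h$ in step 3 is finite and admissible.

In step 2, condition (2) gives $g=p'-(y-x)$. With $\eta=|y-x|$ we obtain
$$\alpha(\omega)+\alpha'(\omega')=\eta^2+\ell_{\omega'}(x)-t\ge\eta^2 .$$
Hence $b\ge\eta^2/2$. The two possible gradients are $(g,0,-1,0)$ and $(0,y,0,1)$. Both $|g-c_p|$ and $|y-c_x|$ are at most $r+\eta$, which gives (4).

In step 3, put $\eta=(|y-c_x|-r)_+$. Let $\omega=(x,p,t,\tau)$ belong to $D(K)$ before the cut. Step 2 has run out of pairs and $|x-c_x|\le r$, so $h(x)\le t$. Since $-g\in\partial h(y)$,
$$\beta(\omega)\ge g\cdot(x-y)+h(x)-\ell_\omega(y)\ge h(y)-\ell_\omega(y)\ge\eta^2/2 .$$
The centroid of the retained set has depth at least $3\delta/e>\delta$ in the set before the cut. Applying the last inequality to it gives $b\ge\eta^2/2$.

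Finally, $\nabla\beta=(g,-y,1,-1)$ and $|y-c_x|\le r+\eta$. The subgradients of the supremum in $h$ lie within $r$ of $c_p$, and the gradient of the penalty at $y$ has norm $\eta$. Hence $|g+c_p|\le r+\eta$, which gives (4). ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n,P\ge1$ and $0<\varepsilon\le LR$,*
$$T(\varepsilon)\le C\Big(1+M\ln\Big(1+\frac{LR}{M\varepsilon}\Big)\Big).$$
*The bound is attained with at most one call to $B$ in each cycle.*

*Proof.* Take $L=R=1$. We may assume $P\ge P_0$. Otherwise we spread each cycle of the algorithm for $P_0$ over $P_0$ cycles, and use that $m\ln(1+1/(m\varepsilon))$ increases with $m$.

*Case $\varepsilon\le1/M$.* Suppose the exchange algorithm has not stopped after $T$ cycles, and take $\omega^*$ from Lemma 1. We bound $\gamma(K)$ from below by combining (F3) with dyadic chaining, as in Gaussian small-ball estimates (Talagrand93a).

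Let $c^k$ be the centroid after $k$ cycles. Then $c^0=0$ and $|c^{k+1}-c^k|\le r$. Let $S$ be the set of vectors $\xi$ satisfying:

(a) $|\xi_t|,|\xi_\tau|\le\varepsilon/15$;

(b) $|z\cdot\xi|\le\varepsilon/15+\eta^2/2$ for the pair $(z,\eta)$ of every cut;

(c) $|v_p\cdot\xi_x|,\ |v_x\cdot\xi_p|\le2^{-l}\varepsilon/30$ for every $v=c^{(i+1)2^l}-c^{i2^l}$ with integers $i,l\ge0$ and $(i+1)2^l\le T$.

Each $c^k$ is a sum of such differences, at most one for each $l$. Hence on $S$ the right side of (4) is at most $\varepsilon/3+\eta^2/2$. By Lemmas 1 and 2, $\omega^*+S\subset K$.

Put $w=\varepsilon/(60r)$. The slabs in (a) have half-width $4rw$. Those in (c) have half-width at least $4^{-l}w$, and there are at most $2T/2^l$ of them for each $l$. There are at most $2PT$ slabs in (b), and their half-widths are at least
$$\frac{\varepsilon/15+\eta^2/2}{2(r+\eta)}\ge w .$$
This is immediate for $\eta\le r$. For $\eta>r$ the fraction is at least $r/8$, and $\varepsilon\le r^2$.

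Let $\gamma'=N(0,\rho^2I)$ with $\rho=w/\sqrt{2\ln(2P)}$. The bounds on $r$ give $\varepsilon M/150\le\rho\sqrt n\le1$. A standard normal variable lies in $[-a,a]$ with probability at least $1-e^{-a^2/2}$, and also at least $\min(a,1)/2$. Since $r\ge n^{-1/2}$, (F3) gives
$$\gamma'(S)\ge\frac1{4n}\Big(1-\frac1{2P}\Big)^{2PT}\prod_{l\ge0}\big(2^{-2l-1}\big)^{2T/2^l}\ge\frac{2^{-14T}}{4n}.$$

Comparison of densities gives $\gamma(S)\ge(\rho\sqrt n)^{2n+2}\gamma'(S)$. Symmetry of $S$ gives $\gamma(\omega^*+S)\ge e^{-n|\omega^*|^2/2}\gamma(S)$. Therefore
$$(3\delta)^T\ge\gamma(K)\ge e^{-5n}\Big(\frac{\varepsilon M}{150}\Big)^{2n+2}\frac{2^{-14T}}{4n}.$$
By (3),
$$\tfrac13T\ln(2P)\le5n+\ln(4n)+(2n+2)\ln\frac{150}{\varepsilon M}.$$
As $\varepsilon M\le1$, this is the required bound.

*Case $\varepsilon>1/M$.* Here the known rate $O(1/\varepsilon)$ suffices. We derive it with the separating functions of projective splitting (Eckstein08a). Start from $z^0=0$. At $z^k=(x,p)$, call $A$ with $-p\cdot y+\frac12|y-x|^2$ and $B$ with $p\cdot y+\frac12|y-x|^2$. Let the returned points be $x+d$ and $x+d'$.

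The sum $a=\alpha+\alpha'+\beta$ of the new residuals does not depend on $t,\tau$, and
$$a(z^k)=|d|^2+|d'|^2,\qquad \nabla a=(-d-d',\,d-d').$$
Set $z^{k+1}=z^k-\nabla a$. If Lemma 1 gives no solution after $T$ cycles, then $z^*=(x^*,p^*)$ satisfies
$$|z^{k+1}-z^*|^2=|z^k-z^*|^2+2a(z^*)\le|z^k-z^*|^2-2\varepsilon\qquad(k<T).$$
Hence $T\le1/\varepsilon\le2M\ln(1+1/(M\varepsilon))$. ∎

## 4. Piece-wise linear case

We now show that Theorem 1 cannot be improved, even under the hypotheses of Nurminski's finite termination theorem. Following the resisting-oracle principle of (Nemirovski83a), we produce the answers first and the submodels afterwards.

An answer $(y_i,\varphi_i,g_i)$ imposes two commitments. The submodel must lie above the *cut* $c_i(x)=\varphi_i+g_i\cdot(x-y_i)$, and must not exceed $\varphi_i$ at $y_i$. A family of answers of one submodel is *compatible* if $c_i(y_j)\le\varphi_j$ for all $i,j$. The next lemma reduces each new commitment to a condition in a single direction, whatever function $h$ produced it.

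**Lemma 3.** *Let a finite compatible family, an affine function $b$, a point $\bar x$ and $\sigma>0$ be given. There is a finite convex function $F$ with $F(y_i)=\varphi_i$ and $g_i\in\partial F(y_i)$, whose Lipschitz constant is at most the largest of $|\nabla b|+\sigma$ and the $|g_i|$, with the following property. For every $y$ and $g\in\partial F(y)$ there are unit vectors $u,w$ such that:*

*(a) if $t\ge c_i(x)$ for all $i$, $\ t\ge b(x)+\sigma^2/2$ and $u\cdot(x-\bar x)<\sigma/2$, then $t\ge F(y)+g\cdot(x-y)$;*

*(b) if $a$ is affine, $a(y_i)\le\varphi_i$ for all $i$, $\ a(\bar x)\le b(\bar x)$ and $w\cdot(\nabla a-\nabla b)<\sigma$, then $a(y)\le F(y)$.*

*Proof.* Let $G$ be the maximum of $b(x)+\sigma|x-\bar x|$ and the cuts $c_i$. Let $F$ be the supremum of all affine $a\le G$ with $a(y_i)\le\varphi_i$ for every $i$. This family is nonempty and contains each $c_i$. Its slopes are bounded by the Lipschitz constant of $G$. This proves the first assertions.

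For (a), consider the pairs $(x,t)$ that satisfy its first two hypotheses and violate its conclusion. They form a convex set. Its projection to $x$ misses the ball $|x-\bar x|\le\sigma/2$, because there the hypotheses give $t\ge G(x)\ge F(x)$. By separation, some unit vector $u$ satisfies $u\cdot(x-\bar x)\ge\sigma/2$ on the projection. If the set is empty, any $u$ will do.

For (b), consider the affine functions that satisfy its first two hypotheses and violate its conclusion. Their slopes form a convex set. It misses the ball of radius $\sigma$ about $\nabla b$, because for such a slope $a\le G$ and hence $a\le F$. Separation gives $w$. ∎

We shall move a point $(x_j,v_j)$ and an affine function $\ell_j$ with slope $p_j$. The point will lie above the graph of $\ell_j$ when $A$ is visited, and below it when $B$ is visited.

Divide the steps $j=1,2,\dots$ into *phases* of even length $J$. Put $\sigma_j=4^{-i}$ in phase $i=0,1,\dots$. Let the signs $s_j$ repeat the pattern $-1,1,1,-1$. Start from $x_0=0$, $v_0=0$, $\ell_0=0$. For unit vectors $d_j$, define
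$$x_j=x_{j-1}+\sigma_jd_j,\qquad v_j=v_{j-1}+\sigma_j\,p_{j-1}\cdot d_j,$$
$$\ell_j(x)=\ell_{j-1}(x)+s_j\sigma_j\,d_j\cdot(x-x_{j-1}).$$
Step $j$ changes $v-\ell(x)$ by $-s_j\sigma_j^2$. Therefore
$$v_j-\ell_j(x_j)=\begin{cases}\sigma_j^2,&j\equiv1\pmod 4,\\-\sigma_j^2,&j\equiv3\pmod4,\\0,&j\text{ even.}\end{cases}\tag{5}$$

After step $k$ an opponent announces a set $U_k$ of at most $2P$ unit vectors. Eventually there are too many of these for exact orthogonality. We use instead the hyperbolic cosine potential of balancing games (Spencer77a), and freeze nearly tight constraints as in (Lovett15a).

Put $\theta=1/128$ and $J=2\lfloor\theta^3M\rfloor$.

**Lemma 4.** *There is an absolute constant $C_0\ge\theta^{-3}$ with the following property. If $M\ge C_0$, each $d_j$ can be chosen, knowing only $U_1,\dots,U_{j-1}$, so that the directions in each phase are orthonormal and, for all $1\le k\le j$ and $u\in U_k$,*
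$$|u\cdot(x_j-x_k)|\le\sigma_k/8,\qquad|u\cdot(p_j-p_k)|\le\sigma_k/8, \tag{6}$$
$$|v_j-v_k-p_k\cdot(x_j-x_k)|\le\sigma_k^2/8,\qquad|\ell_j(x_k)-\ell_k(x_k)|\le\sigma_k^2/8. \tag{7}$$

*Proof.* Call the expressions inside the absolute values *quantities*. Step $k$ creates at most $6P$ of them, all with initial value zero. Their increments at a step $j>k$ are, respectively,
$$\sigma_j\,u\cdot d_j,\quad s_j\sigma_j\,u\cdot d_j,\quad\sigma_j(p_{j-1}-p_k)\cdot d_j,\quad s_j\sigma_j(x_k-x_{j-1})\cdot d_j. \tag{8}$$
Fix the current phase, with step length $\sigma$. A quantity has *age* $t\ge0$ if it was created $t$ phases earlier, so that $\sigma=4^{-t}\sigma_k$.

*Normalizing the increments.* In the phase of age $t\ge1$, mark the steps whose position in that phase is a multiple of $2^t$. At most $J$ steps are marked in all. Require $d_j$ to be orthogonal to the earlier directions of the current phase, and to $x_{j-1}-x_{k'}$ and $p_{j-1}-p_{k'}$ for every marked $k'$. These are at most $3J$ linear conditions.

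For age zero, the last two increments in (8) now vanish. For age $t\ge1$, we may replace the index $j-1$ in them by an index $k'$ such that
$$|x_{k'}-x_k|,\ |p_{k'}-p_k|\le2^{t+1}\sigma_k .$$
If $2^t\le J$, take the nearest marked step in the phase of $k$. If $2^t>J$, take $k'=j-1$; the total length of all steps after $k$ is at most $\frac43J\sigma_k$.

Measure the quantities in (6) in units of $\sigma$, and those in (7) in units of $2^{t+1}\sigma\sigma_k$. Every increment then has the form $z\cdot d_j$, where $|z|\le1$ and $z$ is known before $d_j$ is chosen. Let $\Delta$ be the change of a quantity during the current phase, in these units. It suffices to maintain
$$|\Delta|\le2\theta(t+1). \tag{9}$$
Indeed, summing over the phases then gives (6) and (7), because
$$\sum_{t\ge0}2\theta(t+1)4^{-t}<\frac18,\qquad\sum_{t\ge0}2\theta(t+1)2^{1-t}=\frac18 .$$

*Choosing a direction.* Once $|\Delta|\ge\theta(t+1)$, *freeze* the quantity for the rest of the phase by requiring $z\cdot d_j=0$. We show by induction over the steps of the phase that at most $J$ quantities are frozen. Put
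$$\lambda=\frac{8\ln(2P)}\theta,\qquad\Psi=\sum2^{-t}\cosh(\lambda\Delta).$$
The sum runs over all quantities. It reserves $6PJ$ terms for the current phase, with $\Delta=0$ and $z=0$ until they are used. At the start of the phase $\Psi\le12PJ$.

If at most $J$ quantities are frozen, the linear conditions leave a subspace of dimension at least $n-4J\ge n/2$. Let $d$ be uniform on its unit sphere. Comparison of even moments with those of a Gaussian gives, for $|z|\le1$ and $a>0$,
$$\mathbb E\,e^{a\,z\cdot d}\le e^{a^2/n},\qquad\Pr\{|z\cdot d|>a\}\le2e^{-a^2n/4}.$$
By symmetry of $d$, the expected new potential is at most $e^{\lambda^2/n}\Psi$. The probability that some increment exceeds its threshold $\theta(t+1)$ in absolute value is at most
$$12PJ\sum_{t\ge0}e^{-\theta^2(t+1)^2n/4}\le\frac1{2J}.$$
The last inequality holds for large $C_0$, since $J\le n$, $\ 2P\le e^{n/C_0}$ and $n\ge C_0\ln2$.

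We can therefore choose $d_j$ so that no increment exceeds its threshold and $\Psi$ grows by a factor of at most $e^{\lambda^2/n}/(1-1/(2J))$. This choice preserves (9).

Since $\lambda^2J/n\le\ln(2P)$, we have $\Psi\le12(2P)^2J$ at every step of the phase. A frozen quantity contributes at least $(e^{\lambda\theta}/2)^{t+1}\ge(2P)^8/2$ to $\Psi$. So at most $24J/(2P)^6<J$ quantities are frozen, which completes the induction. ∎

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds whenever $M\ge C_0$. Suppose a deterministic algorithm finds an $\varepsilon$-solution in $T$ cycles for every piece-wise linear pair in $\mathcal F(L,R)$ for which (1) has a unique solution. Then*
$$T+1\ge c_0\,M\ln\Big(1+\frac{LR}{M\varepsilon}\Big).$$

*Proof.* Add a cycle that evaluates both submodels at the output $\hat x$. Put $N=4(T+1)$, and scale the problem so that $L=R=3\sqrt N$. We perform $N$ steps of Lemma 4. Orthogonality within phases gives $|x_j|,|p_j|\le\frac43\sqrt N$.

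*The answers.* Visit number $i$ takes place after step $k=2i-1$. Let $s=1$ if it is a visit to $A$, and $s=-1$ otherwise. Apply Lemma 3 to the earlier answers of that submodel, with
$$\bar x=x_k,\qquad\sigma=\sigma_k,\qquad b=s\ell_k+\sigma_k^2/4 .$$
Answer all calls of this visit as if the submodel were the resulting function $F$. The old and new answers are values and subgradients of $F$, so they are compatible. By induction, all returned subgradients have norm at most $\frac43\sqrt N+1\le L$.

Let $U_k$ consist of the vectors $u,w$ that Lemma 3 gives for the new answers. For even $k$, let $U_k$ be empty.

*A common margin.* Put $x^*=x_N$, $\ell^*=\ell_N$ and $\nu=\sigma_N^2/8$. By (5), $\ell^*(x^*)=v_N$. We claim that every answer of the submodel with sign $s$ satisfies
$$c_i(x^*)\le s\ell^*(x^*)-\nu,\qquad s\ell^*(y_i)+\nu\le\varphi_i. \tag{10}$$

We use induction over the visits. Consider the visit after step $k$, and put $t=sv_N-\nu$. By (5) and (7),
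$$t-b(x^*)=s\big[v_N-v_k-p_k\cdot(x_N-x_k)\big]+\sigma_k^2-\nu-\sigma_k^2/4\ge\sigma_k^2/2 .$$
The induction hypothesis and (6) supply the other hypotheses of Lemma 3(a) at $(x^*,t)$. This proves the first inequality of (10) for the new answers.

Next put $a=s\ell^*+\nu$. By (7), $a(x_k)\le b(x_k)$. The induction hypothesis and (6) supply the other hypotheses of Lemma 3(b). This proves the second inequality.

*The submodels.* For each sign $s$, using the answers of the corresponding submodel, define
$$f_s(x)=\max\Big\{\max_ic_i(x),\ \ s\ell^*(x)-\nu+\kappa\|x-x^*\|_1\Big\}. \tag{11}$$
Choose $\kappa>0$ so small that $\kappa\sqrt n\le1$ and $\kappa\|y_i-x^*\|_1\le2\nu$ for all answers. Put $f_A=f_{1}$ and $f_B=f_{-1}$. These functions are convex, piece-wise linear and $L$-Lipschitz.

Compatibility and (10) give $f_s(y_i)=\varphi_i$ and $g_i\in\partial f_s(y_i)$. The last condition in (2) involves only the call. Hence all the answers are valid for the fixed pair (11).

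By (10) and (11),
$$f(x^*)=-2\nu,\qquad f(x)\ge-2\nu+2\kappa\|x-x^*\|_1 .$$
So $x^*$ is the unique solution, and $|x^*|\le R$. Both submodels were evaluated at $\hat x$, so (10) gives $f(\hat x)\ge2\nu$. Thus $\varepsilon\ge4\nu$, and
$$\frac{\varepsilon}{LR}\ge\frac{16^{-N/J}}{18N}.$$
With $q=N/J$, it follows that
$$1+\frac{LR}{J\varepsilon}\le1+18q\,16^q\le e^{21q}.$$
Since $\theta^3M\le J\le M$, the theorem holds with $c_0=\theta^3/84$. ∎

## 5. Examples

### 5.1. Linear submodels

Each function in (11) is the value function of a linear program with $n+1$ internal variables and at most $P(T+1)+2n+1$ rows. The lower bound therefore comes from ordinary two-block linear programs.

Table 1 gives some consequences of Theorems 1 and 2 for large $n$.

**Table 1.** Order of the optimal worst-case number of cycles

| $\varepsilon/(LR)$ | $P=1$ | $P=n^a$, fixed $a>0$ |
|---|---|---|
| $n^{-1/2}$ | $\sqrt n$ | $\sqrt n$ |
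| $n^{-1}$ | $n$ | $n\ln\ln n/\ln n$ |
| at most $n^{-2}$ | $n\ln(LR/\varepsilon)$ | $n\ln(LR/\varepsilon)/\ln n$ |

For $P=1$, the order in the last row is already attained by the method of centers of gravity, which uses only values and subgradients. At that accuracy, keeping a submodel exact can improve on this worst-case guarantee by no more than a constant factor.

Theorem 2 also prices a small number of cycles. For fixed $0<a<1$, guaranteeing relative accuracy $1/n$ in $n^{1-a}$ cycles requires $P\ge\exp(\Omega(n^a))$.

### 5.2. Smooth submodels

A call to a linear submodel may have several valid answers. The lower bound does not depend on this freedom.

**Corollary.** *For $M\ge C_0$, the bound of Theorem 2 also holds, with a smaller absolute constant, for deterministic algorithms on the differentiable, strictly convex pairs in $\mathcal F(L,R)$. For such pairs every call has exactly one answer.*

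*Proof.* Let $0<\varepsilon\le1$. Put $\psi(x)=\sqrt{1+|x|^2}$, and let
$$(EF)(x)=\min_y\Big\{F(y)+\frac{|x-y|^2}{2\varepsilon}\Big\}$$
be the Moreau envelope of a convex function $F$.

Given a pair in $\mathcal F(1,1)$, replace each submodel $F$ by $\tilde F=EF+\varepsilon\psi$. This function is differentiable, strictly convex and $2$-Lipschitz. Since $F-\varepsilon/2\le EF\le F$, the new sum has a minimizer, and $\psi\le\sqrt2+\frac12$ there. The new pair thus belongs to $\mathcal F(2,2)$. The same inequalities show that its $\varepsilon$-solutions are $3\varepsilon$-solutions of the old pair.

To answer a call $h$ to $\tilde F$, call $F$ with $E(h+\varepsilon\psi)$, which again has superlinear growth. If the answer is $(y,\varphi,g)$, put $x=y+\varepsilon g$. Then
$$-g\in\partial(h+\varepsilon\psi)(x),\qquad\nabla(EF)(x)=g,\qquad(EF)(x)=\varphi+\varepsilon|g|^2/2 .$$
These relations give the answer for $\tilde F$.

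So an algorithm for the smooth pairs gives one for $\mathcal F(1,1)$ with accuracy $3\varepsilon$ and the same number of cycles. Theorem 2 and scaling prove the claim for relative accuracy at most $1/4$. For larger relative accuracy the bound is trivial. ∎

## 6. Conclusions

For Lipschitz convex submodels, $n\ge C_0\ln(2P)$ and $0<\varepsilon\le LR$, the optimal number of cycles of deterministic two-block decomposition satisfies
$$1+T(\varepsilon)=\Theta\left(1+\frac n{\ln(2P)}\,\ln\Big(1+\frac{LR\ln(2P)}{n\varepsilon}\Big)\right).$$

The division into a proposing submodel and a pricing submodel loses nothing in this order. One pricing problem per cycle is enough, and either submodel can take that role. If the submodels have different local budgets, each at least one, the larger budget determines the complexity.

The results count only cycles and solves. The constants are large, no efficient computation of the sets $D(K)$ is claimed, and the hard problem depends on the algorithm. The lower bound does not cover randomized algorithms or methods that inspect the internal rows of a submodel.
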